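\documentclass[12pt]{article}
\usepackage[hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tO}{\tilde O}
\newcommand{\stmt}[1]{\bigskip\noindent\textit{\textbf{#1.}}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1.}}
\begin{document}

\title{Pooling Ranks under a Common Copula:\\ Randomization Tests with Arbitrary Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
A permutation test of distributional equality is valid for every test statistic. We ask whether the same freedom is available when two groups share only their copula. The problem is to merge the ranks of two samples into the ranks of one. Consider independent $d$-variate samples of comparable sizes, with $N$ observations in total and unknown continuous margins, and suppose that the log copula density is H\"older smooth of order $s\in(1,2]$ on the closed unit cube. We construct merged ranks whose total variation distance from the ranks of a single sample is at most $N^{-(s-1)/(2s+d)}$, up to logarithmic factors. This bounds the size error of all permutation tests at once. No merging rule improves on the rate by more than logarithmic factors. The condition $s>1$ is sharp: for every rule, the worst size over all statistics stays above the nominal level when $s=1$ and tends to one when $s<1$. For regular parametric families, including the Gaussian, we obtain convergence in total variation without a rate and without bounding the density.

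\section{Introduction}

Much of the appeal of the permutation test comes from the fact that its validity has nothing to do with the test statistic. If two samples have the same distribution, the pooled observations are exchangeable. A researcher may then compare the groups by a nearest neighbor count, a kernel distance with an estimated bandwidth or the accuracy of a trained classifier, with no limit theory for any of them (Hoeffding, 1952).

In the study of dependence, the hypothesis of interest is weaker. A distribution with continuous margins $F_1,\dots,F_d$ can be written in a unique way as $C(F_1,\dots,F_d)$, where $C$ is its \textit{copula}, and we wish to know whether two groups have the same copula while their margins are left free. Seo (2018) shows that in this problem it is invalid to permute the observations, and also invalid simply to permute the normalized ranks. For the $L_p$ distance between empirical copulas, Seo restores asymptotic validity by ranking the data again after each permutation. The proof uses the delta method and is tied to the statistic. The same is true of the other tests of copula equality known to us, such as those of R\'emillard and Scaillet (2009), Lyu and Belalia (2023), Ngounou Bakam and Pommeret (2024) and Baringhaus and Gr\"ubel (2026).

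In this paper, we determine when exchangeability itself can be restored. The data reveal how the observations of each group are ordered in each coordinate. They do not reveal how the two groups would be interleaved if they were measured on a common scale. We draw this interleaving at random, with probability proportional to an estimated copula likelihood. When the sample sizes are comparable and the log copula density has H\"older smoothness $s\in(1,2]$ on $[0,1]^d$, the result is close in total variation to the rank matrix of a single i.i.d.\ sample. The classical permutation test can then be applied with any statistic, and needs no studentization, derivative correction or second ranking. Up to logarithmic factors the error is $N^{-(s-1)/(2s+d)}$, and we prove that this is the best possible rate. When $s\le 1$, no way of interleaving the groups is uniformly valid.

Our results differ in kind from those on randomization tests without exact invariance in Romano (1990), Chung and Romano (2013), Canay et al.\ (2017) and Beare and Seo (2020), which rest on the weak convergence of a given statistic or summary. The closest work in spirit is the approximate co-sufficient sampling of Barber and Janson (2022), which gives guarantees for arbitrary statistics under parametric null hypotheses. From that paper and from Berrett et al.\ (2020) we take the idea of measuring the departure from exchangeability in total variation. Here both the copula and the margins are infinite dimensional, and the likelihood of the sample cannot be estimated consistently. It turns out to be enough to estimate the gradient of the log density, much as in adaptive estimation (Stein, 1956; Bickel, 1982). Imputing latent values from ranks is familiar from Bell and Doksum (1965) and Hoff (2007), and Hoff et al.\ (2014) study the local asymptotics of the rank likelihood for Gaussian copulas. We are not aware of earlier upper or lower bounds for merging two sets of ranks in total variation.

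Section 2 formulates the pooling problem and explains why two natural solutions fail. Section 3 contains the construction and its guarantees, Section 4 the lower bounds, and Section 5 some closing comments. All proofs are in the Appendix.

\section{The permutation method on pooled ranks}

Let $X^1,\dots,X^n$ and $Y^1,\dots,Y^m$ be independent i.i.d.\ samples in $\mathbb R^d$, $d\ge2$, with continuous margins $F_q$ and $G_q$, $q=1,\dots,d$, and copulas $C_1$ and $C_2$. Put $N=n+m$ and $\lambda=n/N$. We assume throughout that $\lambda\in[\lambda_0,1-\lambda_0]$ for a fixed $\lambda_0>0$. The null hypothesis is $C_1=C_2$, and we write $c$ for the density of the common copula.

Let $Z$ be the $N\times d$ matrix with entries $Z^i_q=F_q(X^i_q)$ for $i\le n$ and $Z^i_q=G_q(Y_q^{i-n})$ for $i>n$. Let $\hat Z$ be the matrix of normalized within-group ranks, obtained by using the empirical margins instead. Under the null, the rows of $Z$ are i.i.d.\ with density $c$. Hence the matrix $R$ of columnwise ranks of $Z$ has exchangeable rows. We denote its law by $P_c$ and put $r=R/(N+1)$.

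The matrix $R$ is not observed. To describe what is missing, let $I_q\subset\{1,\dots,N\}$ be the set of ranks that the first group occupies in column $q$. We call $I=(I_1,\dots,I_d)$ the \textit{interleaving}, and write $\mathcal I$ for the set of all $d$-tuples of $n$-subsets. Rank matrices correspond one to one with pairs $(\hat Z,I)$. With $\hat Z$ at its observed value, we write $R(I)$ and $r(I)$ for the matrices given by $I\in\mathcal I$.

\stmt{Definition 2.1} A \textit{pooling rule} is a possibly randomized function of the two samples with values in $\mathcal I$. If it returns $I^*$, the \textit{pooled ranks} are $R^*=R(I^*)$.

\bigskip
A pooling rule therefore keeps every observation and every within-group rank. For a statistic $T$ on rank matrices and $\alpha\in(0,1)$, let $\phi_T$ be the usual level $\alpha$ test that compares $T(R^*)$ with its values over all $N!$ row permutations. We randomize at the critical value, so that $\phi_T$ averages exactly $\alpha$ over the row permutations of any matrix. Write $\TV$ for total variation distance.

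\stmt{Lemma 2.1} Let $Q$ be the law of $R^*$, and let $\bar Q$ be the law of $R^*$ after a uniformly random row permutation. For every $T$ and $\alpha$,
\[
|E\phi_T(R^*)-\alpha|\le\min\{\TV(Q,\bar Q),\TV(Q,P_c)\}.
\]
Conversely, there is a $T$ such that $E\phi_T(R^*)\ge\alpha+\min(\alpha,1-\alpha)\TV(Q,\bar Q)$ for every $\alpha$.

\bigskip
Two simple rules show the difficulty. Let $e_i=1-\lambda$ for $i\le n$ and $e_i=-\lambda$ for $i>n$, put $v=\lambda(1-\lambda)$, and for an $N\times d$ matrix $z$ define
\begin{equation}
S_q(z)=N^{-1/2}\sum_{i=1}^N e_iz^i_q. \label{wil}
\end{equation}
Thus $S_q(r)$ is the Wilcoxon statistic of column $q$. If we pool by sorting the columns of $\hat Z$, the interleaving is essentially deterministic. Then $S_q(r)$ tends to zero, although its permutation variance is about $v/12$.

Suppose instead that we draw $I^*$ uniformly from $\mathcal I$. Each $S_q(r)$ now has the right law, but $S_1(r)$ and $S_2(r)$ are independent. Their permutation correlation tends to Spearman's rho, $\rho_S$, of the first two coordinates. For $\alpha<1/2$, the one-sided test based on $S_1+S_2$ therefore overrejects in the limit whenever $\rho_S<0$. The interleaving has to be random, and its law has to reflect the copula.

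\section{Construction of the pooled ranks}

For $0<s\le1$, let $\|f\|_s$ be the sum of $\|f\|_\infty$ and the $s$-H\"older seminorm of $f$ on $[0,1]^d$. For $1<s\le2$, let $\|f\|_s=\|f\|_\infty+\sum_q\|\partial_qf\|_{s-1}$. For $M>0$, define
\[
\mathcal C(s,M)=\{\text{copula densities }c:\ \|\log c\|_s\le M\},\qquad \varepsilon_N=N^{-(s-1)/(2s+d)}.
\]
Every Frank or Plackett copula belongs to $\mathcal C(2,M)$ for some $M$. Unbounded densities are excluded until Theorem 3.3. In the statements below, $A$ is a constant, and the bounds hold for all $N$ beyond some threshold. Neither $A$ nor the threshold depends on the margins or on $c\in\mathcal C(s,M)$.

If $c$ were known, we would draw $I$ from its conditional law given $\hat Z$. Let $t_q(k/(N+1))$, $k=1,\dots,N$, be the order statistics of $N$ uniform variables, independently for $q=1,\dots,d$. Extend each $t_q$ to $[0,1]$ by linear interpolation, fixing $0$ and $1$, and let $\mu$ be the law of the map $t(u)=(t_1(u_1),\dots,t_d(u_d))$. The formula of Hoeffding (1951) for rank probabilities gives
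\begin{equation}
P_c(I\mid\hat Z)\ \propto\ \int\prod_{i=1}^Nc\big(t(r^i(I))\big)\,d\mu(t). \label{hoef}
\end{equation}
Our first step is to remove the integral. Call $I$ \textit{regular} if
\[
\big|\#\{I_q\cap(k,k']\}-\lambda(k'-k)\big|\le\sqrt{k'-k}\,\log N
\]
for all $q$ and all integers $0\le k<k'\le N$. Let $\mathcal I_0$ be the set of regular interleavings.

\stmt{Lemma 3.1} Let $1<s\le2$ and $c\in\mathcal C(s,M)$. If $I^*$ is drawn from $\mathcal I_0$ with probability proportional to $\prod_ic(r^i(I))$, then the law of $R^*$ is within $\varepsilon_N(\log N)^A$ of $P_c$ in total variation.

\bigskip
The second step is to estimate $c$. Fix a smooth function $w$ supported in $(0,1)$ with $\int w=1$ and $\int yw(y)dy=0$. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to one on $[0,1/3]$ and zero on $[2/3,1]$. For a bandwidth $h$, define the boundary corrected kernel
\[
\mathcal K_h(x,y)=\prod_{q=1}^d\frac1h\Big\{\chi(x_q)w\Big(\frac{y_q-x_q}h\Big)+(1-\chi(x_q))w\Big(\frac{x_q-y_q}h\Big)\Big\}.
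\]
Divide $\{1,\dots,N\}$ into fixed folds $\mathcal F_1$ and $\mathcal F_2$, each containing half of each group up to rounding. Within fold $a$, compute normalized ranks $\check Z^i$ separately for the two groups, and let $\tilde c_a(x)$ be the average of $\mathcal K_h(x,\check Z^i)$ over $i\in\mathcal F_a$. Put
\begin{equation}
\hat c_a(x)=\tilde c_a(x)-\sum_{q=1}^d\int\tilde c_a(x)\,dx_{-q}+(d-1)\int\tilde c_a+1, \label{proj}
\end{equation}
where $dx_{-q}$ denotes integration over all coordinates except the $q$-th. This function has uniform margins. If it is not strictly positive, replace it by $1$. Following the sample splitting of Schick (1986), we evaluate each fold with the estimate from the other:
\[
\hat\Lambda(I)=\sum_{i\in\mathcal F_1}\log\hat c_2(r^i(I))+\sum_{i\in\mathcal F_2}\log\hat c_1(r^i(I)).
\]
Write $\osc$ for the maximum minus the minimum over $I\in\mathcal I_0$.

\stmt{Lemma 3.2} Let $1<s\le2$, $c\in\mathcal C(s,M)$ and $N^{-1/(2s+d)}\le h\le N^{-1/(4+d)}$. With probability at least $1-N^{-1}$,
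\[
\osc\Big\{\hat\Lambda(I)-\sum_{i=1}^N\log c(r^i(I))\Big\}\le h^{s-1}(\log N)^A.
\]

The expression in braces is typically large. It matters only through its variation in $I$, and this is small for two reasons. The part of the estimation error that is additive across coordinates contributes almost the same amount for every $I$, because each column of $r(I)$ always contains the same numbers. For the remaining part, a change of $I$ moves each of $N$ points by about $N^{-1/2}$, and the effects of these moves have mean nearly zero. Their sum is then of the order of the error in the gradient of $\log c$.

\stmt{Theorem 3.1} Let $1<s\le2$ and $N^{-1/(2s+d)}\le h\le N^{-1/(4+d)}$. Draw $I^*$ from $\mathcal I_0$ with probability proportional to $\exp\hat\Lambda(I)$, and let $Q$ be the law of $R^*$. If the two groups have continuous margins and a common copula density $c\in\mathcal C(s,M)$, then
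\[
\sup_{T,\alpha}|E\phi_T(R^*)-\alpha|\le\TV(Q,P_c)\le h^{s-1}(\log N)^A.
\]
In particular, $h=N^{-1/(2s+d)}$ gives the bound $\varepsilon_N(\log N)^A$.

\bigskip
The choice $h=N^{-1/(4+d)}$ requires no knowledge of $s$ or $M$, and it makes the error vanish for every $s\in(1,2]$. Although $\mathcal I_0$ is exponentially large, importance resampling (Rubin, 1988) gives a version of the rule that runs in polynomial time.

\stmt{Theorem 3.2} Draw $B\ge2$ interleavings independently and uniformly from $\mathcal I$. Select $I^*$ among the regular ones with probability proportional to $\exp\hat\Lambda(I)$, and use a fixed regular interleaving if there are none. Under the conditions of Theorem 3.1,
\[
\TV(Q,P_c)\le h^{s-1}(\log N)^A+A/\log B.
\]

When a parametric model for the common copula is available, no boundedness or smoothness in $u$ is needed.

\stmt{Theorem 3.3} Let $\{c_\vartheta\}$ be a family of copula densities indexed by an open subset of $\mathbb R^p$, differentiable in quadratic mean at $\vartheta_0$. Let both groups have copula density $c_{\vartheta_0}$. Let $\hat\vartheta$ be a $\sqrt N$-consistent estimator computed from $\hat Z$ and rounded to the lattice $N^{-1/2}\mathbb Z^p$. Draw $I^*$ from (\ref{hoef}) with $c=c_{\hat\vartheta}$, or arbitrarily if that law is undefined. Then $\TV(Q,P_{c_{\vartheta_0}})\to0$.

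\bigskip
Theorem 3.3 applies, for instance, to Gaussian copulas with a nonsingular correlation matrix estimated by inverting Kendall's $\tau$.

The nonparametric test is carried out in three steps. First, compute $\hat c_1$ and $\hat c_2$. Second, draw one interleaving as in Theorem 3.1 or Theorem 3.2. Third, treat $R^*$ as the data of an ordinary two-sample problem and run any permutation test. The first two steps are not repeated across permutations.

\stmt{Remark 3.1} Pooling preserves a difference between the copulas. For any data and any regular $I$, each entry of $r(I)$ is within $O(N^{-1/2}\log N)$ of the same entry of $\hat Z$. The empirical distribution functions of the two groups of rows of $r(I^*)$ thus converge uniformly to $C_1$ and $C_2$. After a random permutation, their distance is at most $N^{-1/2}\log N$ with probability tending to one, by Hoeffding's inequality and a union bound. The test based on any $L_p$ distance between them is therefore consistent against every pair $C_1\ne C_2$.

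\stmt{Remark 3.2} The rule of Theorem 3.1 uses only $\hat Z$, and $\hat Z$ is a function of $R$. Hence, over $\mathcal C(s,M)$ with $1<s\le2$, observing the separate ranks of two samples is asymptotically equivalent in Le Cam's sense to observing the ranks of one sample of size $N$. The Le Cam distance is at most $\varepsilon_N(\log N)^A$.

\section{Limits to pooling}

We now show that neither the rate nor the condition $s>1$ is an artifact of our construction. Both results cover all pooling rules, including those that use the raw observations and know $s$ and $M$.

\stmt{Theorem 4.1} Let $1<s\le2$ and $M>0$. There is a constant $A$ with the following property. For all large $N$ and every pooling rule, there are continuous margins, a common copula density $c\in\mathcal C(s,M)$ and a statistic $T$ such that, for every $\alpha$,
\[
E\phi_T(R^*)\ge\alpha+\min(\alpha,1-\alpha)\,\varepsilon_N(\log N)^{-A}.
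\]

With Lemma 2.1 and Theorem 3.1, this identifies $\varepsilon_N$, up to logarithmic factors, as the minimax rate both for the size error and for $\TV(Q,P_c)$. It is also the classical rate for estimating a first derivative (Stone, 1982). For the next result, let $\mathcal N$ be standard normal and define $z_\alpha$ by $P(|\mathcal N|>z_\alpha)=\alpha$.

\stmt{Theorem 4.2} Let $0<s\le1$, $M>0$ and $\alpha\in(0,1)$. For any sequence of pooling rules, let $\bar\alpha_N$ be the supremum of $E\phi_T(R^*)$ over statistics, continuous margins and common copula densities in $\mathcal C(s,M)$.
\begin{enumerate}
\item[(i)] If $s=1$, there is a $\kappa>0$, depending only on $M$, such that
\[
\liminf_{N\to\infty}\bar\alpha_N\ge P\big(|\mathcal N|>z_\alpha(1+\kappa^2/12)^{-1/2}\big)>\alpha.
\]
\item[(ii)] If $s<1$, then $\bar\alpha_N\to1$.
\end{enumerate}

Both proofs use a copula with many small bumps whose signs cannot be learned from the data. Any pooling rule shifts one group against the other by about $N^{-1/2}$, and it cannot coordinate this shift with the bumps. A statistic built from the slopes of the bumps detects the mismatch. That statistic depends on the copula, so the results do not conflict with the validity of particular tests such as that of Seo (2018).

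\section{Final remarks}

Equality of copulas does not make the observations exchangeable. Over the classes $\mathcal C(s,M)$ with $0<s\le 2$, we have shown that exchangeability of the pooled ranks can be recovered uniformly and in total variation exactly when $s>1$, and we have found the optimal rate up to logarithms. We do not determine the optimal rate for smoothness above two, and we do not treat nonparametric classes of unbounded densities. Our guarantees concern size and are asymptotic. We make no claim of optimal power, and we have not studied small sample performance by simulation.

\appendix
\section{Proofs}

We write $x\lesssim y$, or $x=\tO(y)$, if $|x|\le y(\log N)^A$ for all large $N$ and some constant $A$. Ordinary constants are denoted by $C$. An event is \textit{negligible} if its probability is $O(N^{-D})$ for every $D$. Except in the proof of Theorem 3.3, $c$ is bounded by a constant and all bounds are uniform in $c$. We put $\ell=\log c$, $J_1=\{1,\dots,n\}$, $J_2=\{n+1,\dots,N\}$ and
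\[
\Lambda_f(I)=\sum_{i=1}^Nf(r^i(I)).
\]
Under any law with exchangeable rows, each $I_q$ is a uniform $n$-subset. The event $I\notin\mathcal I_0$ is then negligible, by Hoeffding's inequality for sampling without replacement. We also use the fact that two probability measures are within $x$ in total variation if their log density ratio varies by at most $x$.

\pf{Lemma 2.1} The test $\phi_T$ has mean $\alpha$ under every law with exchangeable rows, which gives the first claim. For the converse, let $T$ be the mass function of $Q$. Then $\phi_T$ maximizes $E_Q\phi$ among all tests that average $\alpha$ on each orbit of the row permutations. One such test is $\alpha+\min(\alpha,1-\alpha)(g-\bar g)$, where $g=1\{Q>\bar Q\}$ and $\bar g$ is its orbit average. Finally, $E_Q(g-\bar g)=\TV(Q,\bar Q)$.

\subsection*{Warps}

A \textit{warp} is a map $\tau(u)=(\tau_1(u_1),\dots,\tau_d(u_d))$ whose components are increasing homeomorphisms of $[0,1]$. Its displacement is $\delta=\tau-\mathrm{id}$. Let $\mathcal W_L$ be the set of warps such that
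\[
|\delta_q(x)-\delta_q(y)|\le L\,\omega(|x-y|)\ \text{ for all }q,x,y,\qquad\omega(x)=\sqrt{x/N}+1/N.
\]
We always take $L\ge1$ to be a fixed power of $\log N$, so $\|\delta\|_\infty\lesssim N^{-1/2}$. Since $L\omega(x)\le x/2+2L^2/N$, inverses and compositions of such warps are of the same kind, with a larger power.

Suppose that $k/N$ is bounded away from zero and $k\le N$. The linear interpolation of the order statistics of $k$ uniform variables, placed at the points $j/(k+1)$, obeys the above bound with $L_0=(\log N)^3$ outside a negligible event. This follows by writing the order statistics as normalized sums of exponential variables and applying Bernstein's inequality. Let $\mathcal E$ be the event that the order statistic warps of both groups of rows of $Z$ lie in $\mathcal W_{L_0}$. Its complement is negligible.

For regular $I$, the linear interpolation of the map from the normalized pooled ranks of a group to its normalized within-group ranks is also in some $\mathcal W_L$, by the definition of $\mathcal I_0$. Hence, on $\mathcal E$, every $I\in\mathcal I_0$ has a representation
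\begin{equation}
r^i(I)=\tau^l(Z^i)\quad(i\in J_l,\ l=1,2),\qquad\tau^1,\tau^2\in\mathcal W_L. \label{rep}
\end{equation}
The warps $\tau^l$ depend on the data, so we need bounds that are uniform over $\mathcal W_L$. Lipschitz functions on the cube are extended to $\mathbb R^d$ with the same constant.

\stmt{Lemma A.1} Fix $J\subset\{1,\dots,N\}$, $D\ge2$ and a Lipschitz function $f$. Put $\nu(F)=\sum_{i\in J}\{F(Z^i)-\int Fc\}$. Each of the following bounds holds with probability at least $1-\exp\{-(\log N)^D\}$, where the implied power may depend on $D$ and on the power defining $L$.
\begin{enumerate}
\item[(i)] $\sup_{\tau\in\mathcal W_L}|\nu(f\circ\tau-f)|\lesssim\Lip(f)$.
\item[(ii)] If $f$ vanishes outside a cube with center $u\in[0,1]^d$ and side $h\le1$, and $Nh^d\ge N^\eta$ for a fixed $\eta>0$, then
\[
\sup_{\tau\in\mathcal W_L}\big|\nu\big(f\circ\tau-f(\cdot+\delta(u))\big)\big|\lesssim\Lip(f)\,h^{(d+1)/2}.
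\]
\end{enumerate}

\pf{Lemma A.1} Take $\Lip(f)=1$. In (ii), let $\Omega$ be the concentric cube of side $2h$, intersected with $[0,1]^d$. As $\|\delta\|_\infty=o(h)$, the functions in question vanish outside $\Omega$. In (i), take $\Omega=[0,1]^d$, $h=1$ and $u=0$, so that $\delta(u)=0$. One chaining argument then covers both cases.

Let $\delta^{(0)}=\delta(u)$. For $j\ge1$, cut each side of $\Omega$ into $2^j$ equal intervals, and let $\delta_q^{(j)}$ equal, on each interval, the value of $\delta_q$ at its left end. Round all these values, including $\delta^{(0)}$, to multiples of $N^{-2}$. Stop at the largest $j$ with $2^j\le Nh^d$. For these $j$ we have $h2^{-j}\ge1/N$, so on $\Omega$
\[
|\delta^{(j)}-\delta|\lesssim b_j:=(h2^{-j}/N)^{1/2}.
\]
There are at most $\exp(C2^j\log N)$ possible functions $1_\Omega\{f(\cdot+\delta^{(j)})-f(\cdot+\delta^{(j-1)})\}$. Each is $\tO(b_j)$ and is supported on a set of probability at most $Ch^d$. By Bernstein's inequality and a union bound, their $\nu$-values are all
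\[
\tO\big(b_j\{\sqrt{Nh^d2^j}+2^j\}\big)=\tO(h^{(d+1)/2})
\]
with the required probability. There are $O(\log N)$ levels. Finally, $\Omega$ contains $\tO(Nh^d)$ observations, so the error after the last level and the error from rounding $\delta^{(0)}$ are also $\tO(h^{(d+1)/2})$.

\bigskip
Call a Lipschitz function $f$ \textit{balanced} if $\int\partial_qf(u)c(u)du_{-q}=0$ for every $q$ and almost every $u_q$. Because $c$ has uniform margins, $\ell$ is balanced whenever it is Lipschitz. For the same reason, every Lipschitz $f$ decomposes as
\begin{equation}
f(u)=f^\circ(u)+\sum_q\gamma_q(u_q),\qquad\gamma_q'(u_q)=\int\partial_qf(u)\,c(u)\,du_{-q},\quad\gamma_q(0)=0, \label{dec}
\end{equation}
where $f^\circ$ is balanced and $\Lip(f^\circ)\le C\Lip(f)$.

\stmt{Lemma A.2} If $\Lip(c)\le C$ and $f$ is balanced, then $\int(f\circ\tau-f)c\lesssim\Lip(f)/N$ uniformly in $\tau\in\mathcal W_L$.

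\pf{Lemma A.2} Take $\Lip(f)=1$. Let $\Pi_q$ be the operator that replaces the argument $u_q$ by $\tau_q(u_q)$. Then
\[
f\circ\tau-f=\sum_q(\Pi_q-1)f+\sum_{p<q}\Pi_1\cdots\Pi_{p-1}(\Pi_p-1)(\Pi_q-1)f.
\]
Since $f$ is balanced,
\[
\int c\,(\Pi_q-1)f=\int_0^1\!\!\int_{u_q}^{\tau_q(u_q)}\!\!\int\partial_qf(x,u_{-q})\{c(u_q,u_{-q})-c(x,u_{-q})\}\,du_{-q}\,dx\,du_q,
\]
which is $O(\|\delta\|_\infty^2)=\tO(1/N)$.

For a term indexed by $p<q$, fix the other $d-2$ coordinates. The remaining integral is $\int F\,d\sigma$, where $F$ is a bivariate section of $f$ and $\sigma$ is the signed measure
\[
\sigma(E\times E')=\iint a(x)a'(y)\,\bar c(x,y)\,dx\,dy,\qquad a=1_{\tau_p^{-1}E}-1_E,\quad a'=1_{\tau_q^{-1}E'}-1_{E'}.
\]
Here $\bar c$ is a section of $c$. The measure $\sigma$ has total mass zero and total variation at most $4\|c\|_\infty$.

Let $E$ and $E'$ be intervals of length $x\ge1/N$. Then $\int a\lesssim\sqrt{x/N}$ and $\|a\|_1\lesssim\min(x,N^{-1/2})$, and the support of $a$ has diameter $\tO(\max(x,N^{-1/2}))$. The same holds for $a'$. Comparing $\bar c$ with a constant on these supports gives
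\[
\sigma(E\times E')\lesssim x/N+\max(x,N^{-1/2})\min(x,N^{-1/2})^2\le2x/N.
\]
Let $F_j$ equal, on each dyadic square of side $2^{-j}$, the value of $F$ at its center. Then $\int F_0d\sigma=0$, and for $2^j\le N$,
\[
\int(F_j-F_{j-1})d\sigma\lesssim2^{-j}\cdot4^j\cdot2^{-j}/N=1/N.
\]
At the last such level $\|F-F_j\|_\infty=O(1/N)$. Summing over $j$ proves the lemma.

\bigskip
We record two consequences for Lipschitz $c$ and a fixed $f$. Each holds apart from an event of probability at most $2\exp\{-(\log N)^D\}$:
\begin{align}
&\sup_{\tau\in\mathcal W_L}\Big|\sum_{i\in J}\{f(\tau(Z^i))-f(Z^i)\}\Big|\lesssim\Lip(f)&&\text{if $f$ is balanced}, \label{bal}\\
&\osc\Lambda_f\lesssim\Lip(f)&&\text{on $\mathcal E$, for any Lipschitz $f$}. \label{osc}
\end{align}
The first combines the two lemmas. The second follows from (\ref{rep}), (\ref{dec}) and (\ref{bal}), because $\sum_i\gamma_q(r_q^i(I))$ does not depend on $I$.

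\subsection*{Upper bounds}

\pf{Lemma 3.1} Write $\varepsilon=\varepsilon_N$ and $\mathcal W=\mathcal W_{L_0}$. Let $t$ be the order statistic warp of all $N$ rows, so that $Z^i=t(r^i)$. Under the independence copula, $\hat Z$, $I$ and $t$ are independent, $I$ is uniform and $t\sim\mu$. Under $c$, their density relative to that law is $\exp\Lambda_{\ell\circ t}(I)$.

The event $\{I\in\mathcal I_0,\ t\in\mathcal W\}$ has a negligible complement. Given this event and $\hat Z$, the law of $I$ on $\mathcal I_0$ is proportional to $H(I)\exp\Lambda_\ell(I)$, where
\[
H(I)=\int_{\mathcal W}\exp\{\Lambda_{\ell\circ t}(I)-\Lambda_\ell(I)\}\,d\mu(t).
\]
It thus suffices to show that $\osc\log H\lesssim\varepsilon$ outside a negligible event. From now on, $t$ is a variable of integration. By (\ref{rep}) and (\ref{bal}) with $f=\ell$, we may assume that the exponent in $H$ is at most $(\log N)^{A_0}$ in absolute value for all $t\in\mathcal W$ and $I\in\mathcal I_0$. Fix $D>A_0+2$.

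Put $k=\lceil\varepsilon^{-2}\rceil$. Choose knots in $\{0,\dots,N+1\}$, including both ends, with gaps between $k$ and $2k$. Let $\bar t$ be the linear interpolation of $t$ at the corresponding points. For $t\in\mathcal W$,
\[
\|t-\bar t\|_\infty\lesssim\sqrt k/N,\qquad\|\bar t_q'-1\|_\infty\lesssim k^{-1/2},\qquad\|\bar t-\mathrm{id}\|_\infty\lesssim N^{-1/2}.
\]
Hence $f_t=\ell\circ\bar t-\ell$ has $\Lip(f_t)\lesssim k^{-1/2}+N^{-(s-1)/2}\lesssim\varepsilon$. Taylor's formula gives
\begin{gather*}
\Lambda_{\ell\circ t}(I)-\Lambda_\ell(I)=\Lambda_{f_t}(I)+U(t,I)+\tO(N^{1-s}\varepsilon^{-s}),\\
U(t,I)=\sum_{i,q}\partial_q\ell(\bar t(r^i))\,(t_q-\bar t_q)(r^i_q),\qquad r=r(I).
\end{gather*}
The remainder is $\tO(\varepsilon)$ because $1+s\le2s+d$.

Fix the data and $I$. Under $\mu$ and given $\bar t$, the order statistics between two consecutive knots are those of independent uniform variables on the interval between the knot values. So $U(t,I)$ has conditional mean zero. For every $\bar t$ arising from $t\in\mathcal W$, these intervals have length $\tO(k/N)$. Sorting is a contraction in $\ell_1$, so changing one of the at most $dN$ uniform variables changes $U$ by $\tO(k/N)$. By McDiarmid's inequality,
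\[
U(t,I)\lesssim k/\sqrt N\lesssim\varepsilon
\]
for all $t\in\mathcal W$ outside a set of $\mu$-measure at most $\exp\{-(\log N)^D\}$. The last step uses $\varepsilon\ge N^{-1/6}$, which holds because $s\le2\le d$.

Next apply (\ref{osc}) to $f_t$ for each fixed $t\in\mathcal W$, and use Fubini's theorem and Markov's inequality. Outside a negligible event for the data, $\osc\Lambda_{f_t}\lesssim\varepsilon$ for all $t\in\mathcal W$ except a set of $\mu$-measure at most $\exp\{-(\log N)^D/2\}$.

Given $I,I'\in\mathcal I_0$, remove this set and the two exceptional sets for $U(\cdot,I)$ and $U(\cdot,I')$. On what remains, the exponents in $H(I)$ and $H(I')$ differ by $\tO(\varepsilon)$. The removed sets contribute at most $3\exp\{(\log N)^{A_0}-(\log N)^D/2\}$ to either integral, while $H\ge\frac12\exp\{-(\log N)^{A_0}\}$. Therefore $H(I)/H(I')=1+\tO(\varepsilon)$, uniformly in $I$ and $I'$.

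\pf{Lemma 3.2} We first bound the estimation error. For a function $f$, the smoothed function $\mathcal K_hf(x)=\int\mathcal K_h(x,y)f(y)dy$ combines $2^d$ convolutions through a fixed smooth partition of unity. Each convolution kernel has mass one and vanishing first moments. Consequently, if $\|f\|_s\le C$,
\begin{equation}
\|\nabla^j(\mathcal K_hf-f)\|_\infty\le Ch^{s-j}\ \ (j=0,1),\qquad\|\nabla^j\mathcal K_hf\|_\infty\le Ch^{s-j}\ \ (j=2,3). \label{bias}
\end{equation}
Let $j\le2$. If $\tilde c_a$ were computed from the $Z^i$, Bernstein's inequality on a fine grid would bound its $j$-th derivatives, minus their means, by $\tO(h^{-j}(Nh^d)^{-1/2})$ outside a negligible event. Passing to the $\check Z^i$ moves each point by $\tO(N^{-1/2})$, and only $\tO(Nh^d)$ points contribute at any $x$. This adds $\tO(h^{-j-1}N^{-1/2})$. Both errors are $\tO(h^{s-j})$, since $d\ge2$ and $h\ge N^{-1/(2s+d)}$. The affine operation (\ref{proj}) fixes $c$, and its linear part is bounded in each $C^j$ norm. So, outside a negligible event, $\hat c_a$ is positive and
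\begin{equation}
\|\hat c_a-c\|_\infty\lesssim h^s,\qquad\|\nabla(\hat c_a-c)\|_\infty\lesssim h^{s-1},\qquad\|\nabla^2\hat c_a\|_\infty\lesssim h^{s-2}. \label{est}
\end{equation}

By symmetry it suffices to bound $\osc\sum_{i\in\mathcal F_1}f(r^i(I))$ for $f=\log\hat c_2-\ell$. We have $\Lip(f)\lesssim h^{s-1}$. Decompose $f$ as in (\ref{dec}). Condition on the second fold, and apply (\ref{bal}) to $f^\circ$ on each set $\mathcal F_1\cap J_l$. By (\ref{rep}), $f^\circ$ contributes $\tO(h^{s-1})$.

Since $c$ and $\hat c_2$ both have uniform margins,
\[
\gamma_q'(u_q)=\int(\partial_q\log\hat c_2)(c-\hat c_2)\,du_{-q}.
\]
So (\ref{est}) gives $\|\gamma_q'\|_\infty+\|\gamma_q''\|_\infty\lesssim h^{s-1}$. The sum of $\gamma_q(r^i_q)$ over both folds does not depend on $I$. It remains to bound $\Xi(\gamma_q)$ uniformly in $I\in\mathcal I_0$, where
\[
\Xi(g)=\Big(\sum_{i\in\mathcal F_1}-\sum_{i\in\mathcal F_2}\Big)\{g(r^i_q(I))-g(Z^i_q)\}.
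\]
Take $g_y(x)=(x-y)_+$. Within each group the two folds use the same warp and differ in size by at most one, so the centering terms of Lemma A.1(i) cancel up to $\tO(N^{-1/2})$. That lemma gives $\Xi(g_y)\lesssim1$ for all $y\in[0,1]\cap N^{-1}\mathbb Z$, and hence for all $y\in[0,1]$. Finally, $\gamma_q=\gamma_q'(0)g_0+\int_0^1\gamma_q''(y)g_y\,dy$, so $\Xi(\gamma_q)\lesssim h^{s-1}$.

\pf{Theorem 3.1} By Lemma 3.2, the law $Q$ is within $\tO(h^{s-1})$ of the law in Lemma 3.1. Since $\varepsilon_N\le h^{s-1}$, the result follows from Lemmas 3.1 and 2.1.

\pf{Theorem 3.2} As in Chatterjee and Diaconis (2018), we control resampling through a relative entropy. Let $k$ be the density of $P_c(\cdot\mid\hat Z)$ relative to the uniform law on $\mathcal I$. We first show that $E_c\log k\le C$.

Let $E_0$ refer to the independence copula, and put $\Sigma=\sum_i\ell(Z^i)$. Then $k=E_0(e^\Sigma\mid R)/E_0(e^\Sigma\mid\hat Z)$. The data processing inequality and Jensen's inequality give
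\[
E_c\log k\le E_c\{\Sigma-E_0(\Sigma\mid\hat Z)\}.
\]
The first group contributes $nE\{\ell(Z^1)-\ell(Z'^1)\}$ to the right side. Here $Z'$ has the same within-group ranks as $Z$, but fresh uniform order statistics, independent across columns. Given $Z^1=u$, the rank of $Z^1_q$ is $1+\mathrm{Bin}(n-1,u_q)$, and given the ranks the $Z'^1_q$ are independent beta variables. For $x=Z'^1-u$ it follows that, conditionally on $Z^1=u$,
\[
Ex_q=O(n^{-1}),\qquad Ex_px_q=a_{pq}(u)/n+O(n^{-2}),\qquad E|x|^3=O(n^{-3/2}).
\]
Here $a_{qq}(u)=2u_q(1-u_q)$, and $a_{pq}(u)=P(Z^1_p\le u_p,Z^1_q\le u_q)-u_pu_q$ for $p\ne q$. The functions $a_{pq}c$ are Lipschitz. Taylor's formula and one integration by parts in $\int a_{pq}c\,\partial_p\partial_qf$ yield, for smooth $f$,
\[
n|E\{f(Z^1)-f(Z'^1)\}|\le C\{\|\nabla f\|_\infty+n^{-1}\|\nabla^2f\|_\infty+n^{-1/2}\|\nabla^3f\|_\infty\}.
\]
By (\ref{bias}), this is bounded for $f=\mathcal K_{N^{-1/4}}\ell$.

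The difference $\ell-f$ has Lipschitz constant $O(N^{-(s-1)/4})$. Its additive part in (\ref{dec}) contributes zero, because $Z'^1$ has uniform margins. Its balanced part contributes $o(1)$ by (\ref{bal}), because outside a negligible event the rows of $Z'$ in $J_1$ are the images of those of $Z$ under a warp in $\mathcal W_L$. The second group is treated in the same way. Thus $E_c\log k\le C$. Since $E_c(\log k)_-\le1/e$, we obtain $P_c(k>x)\le C/\log x$ for $x>1$.

Let $\hat k$ be the corresponding density for the rule of Theorem 3.1, let $\hat Q$ be the law it produces, and put $\eta=\TV(\hat Q,P_c)$. Then
\[
\hat Q(\hat k>2x)\le\hat Q(k>x)+\hat Q(\hat k>2k)\le C/\log x+3\eta.
\]
By Jensen's inequality, the resampled interleaving has density at least $\hat kB/(\hat k+B-1)$. Hence $\TV(Q,\hat Q)\le E_{\hat Q}\min(1,\hat k/B)\le2x/B+C/\log x+3\eta$. Take $x=\sqrt B$ and apply Theorem 3.1.

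\pf{Theorem 3.3} Put $c=c_{\vartheta_0}$. For a density $f$ on the cube, let $K_f$ be the law of $I$ given $\hat Z$ when the rows of $Z$ are i.i.d.\ from $f$. With probability arbitrarily close to one, $\hat\vartheta$ lies in a nonrandom set of boundedly many lattice points within $O(N^{-1/2})$ of $\vartheta_0$. This is Le Cam's discretization device. By a subsequence argument, it suffices to show that $E_c\TV(K_c,K_{c_{\vartheta_N}})\to0$ for nonrandom $\vartheta_N$ such that $\sqrt N(\vartheta_N-\vartheta_0)$ converges.

Fix $\eta\in(0,1)$. Choose a continuous $g$ on $[0,1]^d$ with $\int gc=0$ that is within $\eta$ in $L_2(c)$ of the score in the limiting direction. Put $f_x=c(1+xg/\sqrt N)$ for $x\in[0,1]$. Since $(\int c^2/f_x)^N\to\exp(x^2\int g^2c)$ uniformly in $x$, we have for large $N$
\begin{equation}
E_c|\Psi|\le C(E_{f_x}\Psi^2)^{1/2} \label{cs}
\end{equation}
for every statistic $\Psi$, with $C$ independent of $\eta$. By quadratic mean differentiability, the $N$-fold products of $f_1$ and $c_{\vartheta_N}$ are within $C\eta+o(1)$ in total variation. The mean distance between two conditional laws is at most twice the distance between the joint laws. So (\ref{cs}) gives $E_c\TV(K_{f_1},K_{c_{\vartheta_N}})\le C\sqrt\eta+o(1)$. It remains to show that $E_c\TV(K_c,K_{f_1})\to0$ for fixed $g$.

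Let $V_k(f)$ be the least mean squared error in predicting $\sum_{i\le k}g(Z^i)$ from the ranks of $k$ draws from $f$. The derivative $\partial_x\log K_{f_x}$ is the conditional mean of the score for $x$ given $R$, minus its conditional mean given $\hat Z$. That score differs from $N^{-1/2}\sum_ig(Z^i)$ by a variable of variance $O(1/N)$. Therefore
\[
E_{f_x}(\partial_x\log K_{f_x})^2=\{V_n(f_x)+V_m(f_x)-V_N(f_x)\}/N+o(1).
\]
Pooled ranks determine separate ranks, so $V_k(c)$ is subadditive in $k$, and $V_k(c)/k$ has a limit $V$. We claim that $V_k(f_x)/k\to V$ whenever $k$ is of exact order $N$. Given the claim, the display tends to zero. Integrating over $x$ with (\ref{cs}) and dominated convergence then completes the proof.

To prove the claim, let $f,f'$ be $c,f_x$ in either order. Fix $b\in(0,1/4)$ and let $k'=(1+2b)k+O(1)$. Draw $k'$ observations from $f$, and keep each with probability $(1-b)(f'/f)(Z^i)$. Apart from an event of exponentially small probability, at least $k$ are kept, and the first $k$ kept form a sample from $f'$. The sum of $g$ over the other observations has variance $O(bk)+o(k)$.

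Predict the full sum by the best rank predictor for the $k$ selected observations plus the mean of the remaining sum, truncated at $\pm\sqrt{k/b}$. The untruncated predictor has fourth moment $O(k^2)$, so the mean squared error is at most $V_k(f')+C\sqrt b\,k+o(k)$.

Now evaluate the keeping probabilities at the normalized ranks in place of the $Z^i$. The functions $\sqrt N(f'/f-1)$ are equicontinuous, so the probabilities change by $o_p(N^{-1/2})$, uniformly in $i$. They are bounded away from zero and one. By summing squared Hellinger distances, the joint law of the sample and the selection changes by $o(1)$ in total variation. The squared error divided by $k$ is uniformly integrable under both laws, and the new predictor depends only on ranks and independent randomization. Hence
\[
V_{k'}(f)\le V_k(f')+C\sqrt b\,k+o(k).
\]
Using both orders of $f,f'$ and letting $b\to0$ proves the claim.

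\subsection*{Lower bounds}

Call a pooling rule \textit{rank based} if it depends on the data only through $\hat Z$. The following reduction is a standard use of Ramsey's theorem, as in Moran et al.\ (1985).

\stmt{Lemma A.3} Fix $n$, $m$, $s$, $M$, $\eta>0$ and a pooling rule. There are continuous margins and a rank based rule such that, for every $c\in\mathcal C(s,M)$, the laws of $R^*$ under the two rules are within $\eta$ in total variation.

\pf{Lemma A.3} The data consist of $\hat Z$ and $2d$ lists of order statistics, of total length $dN$. Given a set of $dN$ positive integers, fill the lists one after another with its elements in increasing order, and add independent uniform variables on $(0,1)$ to all entries. Averaging the rule over these variables gives a rank based rule, that is, a finite array of probabilities. Color the set by this array, finely rounded. There are finitely many colors, so Ramsey's theorem gives an infinite set of integers all of whose $dN$-subsets have the same color.

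Take $2d$ consecutive blocks of $k$ elements of this set. Let each margin be uniform on the union of the unit intervals starting at the elements of its block. As $k\to\infty$, the probability that two entries of a list share an interval tends to zero. Also, $c$ is uniformly approximated by its averages over the cubes of side $1/k$, uniformly on $\mathcal C(s,M)$. Under this averaged density, the fractional parts of the observations are independent uniform variables, independent of the integer parts. For fine rounding and large $k$, the given rule is therefore within $\eta$ of the rank based rule attached to any one of the subsets.

\bigskip
As $\eta$ may depend on $N$, we consider only rank based rules from now on. Let $\psi(x)=\prod_q\psi_0(x_q)$, where $\psi_0$ is smooth, odd and supported in $(-1/2,1/2)$, scaled so that $\int(\partial_1\psi)^2=1$. Let $1/h$ be an integer, and let $u_j$, $j\in\{1,\dots,1/h\}^d$, be the centers of the grid cubes of side $h$. For a function $F$, write $F_j(u)=F((u-u_j)/h)$. For $0<b\le1$ and independent uniform signs $\theta_j$, define
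\[
c_\theta=1+\sum_j\theta_j\tanh(b\psi_j).
\]
This is a copula density, since $\psi$ is odd in each coordinate. For $0<s\le2$ it satisfies $\|\log c_\theta\|_s\le Cbh^{-s}$. Put
\[
\kappa=b/h,\qquad\beta=b\sqrt{Nh^d},\qquad\zeta=N^{-1/2}/h,\qquad\rho=\beta+\zeta+\sqrt h.
\]
We will always have $\beta\le1$ and $Nh^d\ge N^\eta$ for a fixed $\eta>0$. For an $N\times d$ matrix $z$, define
\begin{gather*}
\xi^l_j(F;z)=(Nh^d)^{-1/2}\sum_{i\in J_l}F_j(z^i),\qquad y_j(z)=(1-\lambda)\xi_j^1(\partial_1\psi;z)-\lambda\xi_j^2(\partial_1\psi;z),\\
\hat\theta_j(z)=\tanh\Big(b\sum_{i=1}^N\psi_j(z^i)\Big),\qquad a_i(z)=\sum_j\{\theta_j-\hat\theta_j(z)\}(\partial_1\psi)_j(z^i),\\
T_\theta(z)=N^{-1/2}\sum_{i=1}^Ne_ia_i(z)=h^{d/2}\sum_j\{\theta_j-\hat\theta_j(z)\}\,y_j(z).
\end{gather*}
The $a_i$ are bounded, and a row permutation of $z$ merely permutes them. Since $1+\theta_j\tanh x=e^{\theta_jx}/\cosh x$, the signs are conditionally independent given $Z$, with means $\hat\theta_j(Z)$. This remains true given $(Z,I^*)$.

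\stmt{Lemma A.4} Let $F$ be a fixed product of $d$ smooth univariate functions, each supported in $(-1/2,1/2)$ with integral zero. Under each $c_\theta$, outside a negligible event, and uniformly in $j$, $l$ and $I\in\mathcal I_0$, we have $\xi_j^l(F;Z)\lesssim1$ and
\[
\xi^l_j(F;r(I))-\xi^l_j(F;Z)=\frac1h\sum_q\delta^l_q(u_{j,q})\,\xi^l_j(\partial_qF;Z)+\tO(\zeta\rho)=\tO(\zeta),
\]
where $\delta^l$ is the displacement of the warp $\tau^l$ in (\ref{rep}).

\pf{Lemma A.4} The mean of $\xi^l_j(F;Z)$ is $O(\beta)$, so Bernstein's inequality gives the first claim. The same applies to the derivatives of $F$. With $\nu$ as in Lemma A.1 for $J=J_l$, the difference in the second claim equals
\[
(Nh^d)^{-1/2}\Big\{\nu(F_j\circ\tau^l-F_j)+\#J_l\int(F_j\circ\tau^l-F_j)c_\theta\Big\}.
\]
In the first term, Lemma A.1(ii) lets us replace $\tau^l$ by translation through $\delta^l(u_j)$, at a cost of $\tO(\zeta\sqrt h)$. Expand in the translation. The normalized centered sums of the second derivatives of $F$ are $\tO(1)$ uniformly over translations, by Bernstein's inequality on a fine grid, so the remainder is $\tO(\zeta^2)$. Removing the centering from the linear term costs $\tO(\zeta\beta)$.

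In the second term, the part involving $c_\theta-1$ is $\tO(\zeta\beta)$. Further, $\int F_j=0$, and $\int F_j\circ\tau^l$ is a product of $d$ univariate integrals. Each is the integral of a factor of $F_j$ against $d\{(\tau^l_q)^{-1}(x)-x\}$, and is $\tO(\sqrt{h/N})$ by integration by parts. This contributes $\tO(N^{(1-d)/2})=\tO(\zeta h)$.

\stmt{Lemma A.5} Write $r=r(I^*)$. On $\{I^*\in\mathcal I_0\}$ and outside a negligible event,
\[
E\{T_\theta(r)\mid Z,I^*\}=\kappa\{S_1(Z)-S_1(r)+\Delta_1\},\qquad\operatorname{Var}\{T_\theta(r)\mid Z,I^*\}=v+\Delta_2,
\]
where $|\Delta_1|+|\Delta_2|$ is bounded by a random variable with mean $\tO(\rho)$. On the same event, the conditional mean is $\tO(\kappa)$ and $\max_j|y_j(r)|\lesssim1$.

\pf{Lemma A.5} The conditional mean is $-h^{d/2}\sum_j\{\hat\theta_j(r)-\hat\theta_j(Z)\}y_j(r)$. The conditional variance is $h^d\sum_j\{1-\hat\theta_j(Z)^2\}y_j(r)^2$. By Lemma A.4, the arguments of $\tanh$ are $\tO(\beta)$ and $y_j(r)=y_j(Z)+\tO(\zeta)$. Since $\beta\zeta=\kappa h^{d/2}$, that lemma also gives
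\[
\hat\theta_j(r)-\hat\theta_j(Z)=\kappa h^{d/2}\Big\{\sum_{l,q}\sqrt N\delta^l_q(u_{j,q})\,\xi^l_j(\partial_q\psi;Z)+\tO(\rho)\Big\}.
\]
This proves the last sentence of the lemma. It also shows that the conditional mean is
\begin{equation}
-\kappa\Big\{\sum_{l,q}h^d\sum_j\sqrt N\delta_q^l(u_{j,q})\,\xi^l_j(\partial_q\psi;Z)\,y_j(Z)+\tO(\rho)\Big\}. \label{mean}
\end{equation}

Under $c_\theta$, the variable $(\partial_q\psi)_j(Z^i)$ has mean exactly zero, because $\partial_q\psi\,\{1\pm\tanh(b\psi)\}$ is the derivative of a compactly supported function. Also $\int\partial_q\psi\,\partial_1\psi=1\{q=1\}$. Hence the product $\xi_j^l(\partial_q\psi;Z)y_j(Z)$ has mean $(-1)^{l-1}v1\{q=1\}+O(b)$. Its variance is $O(1)$, as $Nh^d\ge1$. The products for two different cubes have covariance $O(1/N)$, as the summands are centered and have disjoint supports.

The average of these products over the $h^{1-d}$ cubes with a given $j_q$ therefore differs from $(-1)^{l-1}v1\{q=1\}$ by $O(\rho)$ in $L_1$. The weight $\sqrt N\delta_q^l(u_{j,q})$ depends on $j$ only through $j_q$, and is $\tO(1)$ for every regular interleaving. Replacing a Riemann sum by an integral costs a further $\tO(\sqrt h)$. So, up to an error of the stated kind, the braces in (\ref{mean}) equal
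\[
v\sqrt N\int_0^1(\delta^1_1-\delta^2_1).
\]
By (\ref{wil}) and Lemma A.1(i) with $f(u)=u_1$, this is $S_1(r)-S_1(Z)+\tO(N^{-1/2})$. The same averages show that $h^d\sum_jy_j(Z)^2$ differs from $v$ by $O(\rho)$ in $L_1$, which gives the variance.

\pf{Theorem 4.1} Take $1/h=\lceil N^{1/(2s+d)}\rceil$ and $b=h^s(\log N)^{-D}$, with $D\ge1$ chosen below. For large $N$, every $c_\theta$ is in $\mathcal C(s,M)$. Moreover, $\kappa$ is of exact order $\varepsilon_N(\log N)^{-D}$ and $\rho=O((\log N)^{-D})$. The powers implied by $\lesssim$ in this proof do not depend on this $D$.

Let $Q_\theta$ be the law of $R^*$ under $c_\theta$, and let $\Delta$ be the average of $\TV(Q_\theta,\bar Q_\theta)$ over $\theta$. Write $E$ for expectation under the joint law of $\theta$, $Z$ and $R^*$. Write $\bar E$ for expectation when $R^*$ has law $\bar Q_\theta$ given $\theta$. Let $\iota=1\{I^*\in\mathcal I_0\}$ and $r=R^*/(N+1)$. The covariance formula for a random permutation gives
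\[
\bar ES_1(r)^2=\frac{vN}{12(N+1)},\qquad\bar E\{S_1(r)T_\theta(r)-\Gamma\}=0,\qquad\Gamma=\frac v{N-1}\sum_i(r_1^i-\tfrac12)a_i(r).
\]
Summation by parts shows that $\iota S_1(r)\lesssim1$, and $\Gamma$ is bounded. Moreover, $\iota T_\theta(r)\lesssim1$ outside a negligible event under both laws. Under $\bar E$ this is Hoeffding's inequality for the permutation. Under $E$ it follows from Lemma A.5 and Hoeffding's inequality for the signs. All these variables are bounded by powers of $N$, so truncation gives
\begin{equation}
E\iota S_1(r)^2=v/12+\tO(\Delta+1/N),\qquad E\iota\{S_1(r)T_\theta(r)-\Gamma\}\lesssim\Delta+1/N. \label{two}
\end{equation}

We next bound two further terms. First, write $r^i_1-\frac12=(u_{j,1}-\frac12)+(r^i_1-u_{j,1})$ in cube $j$, and apply Lemma A.4 to $\partial_1\psi$ and to $x_1\partial_1\psi$. The latter function qualifies because $\int x\psi_0'(x)dx=-\int\psi_0=0$. Summing over cubes gives
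\[
E\iota\Gamma\lesssim(Nh^d)^{-1/2}=O(h^s).
\]

Second, $S_1(Z)$ is a function of the within-group order statistics. Under the independence copula, these are independent of $\hat Z$ and $S_1(Z)$ has mean zero. Under $c_\theta$, their conditional density given $\hat Z$, relative to that law, is proportional to $\exp\sum_i\log c_\theta(Z^i)$. The function $\log c_\theta$ is balanced, with Lipschitz constant $O(\kappa)$. By (\ref{bal}), outside a negligible event this exponent varies by $\tO(\kappa)$ as the order statistic warps range over $\mathcal W_{L_0}$. The joint law of $\hat Z$ and the order statistics is thus within $\tO(\kappa)$ of one under which they are independent and $S_1(Z)$ has mean zero. Since the rule is rank based and $S_1(Z)\lesssim1$ on $\mathcal E$, we get $E\iota S_1(r)S_1(Z)\lesssim\kappa$.

Lemma A.5 now yields $E\iota S_1(r)T_\theta(r)=-\kappa E\iota S_1(r)^2+\tO(\kappa\rho+\kappa^2)$. Combining this with (\ref{two}), we find
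\[
\kappa v/12\le(\log N)^{A_1}\{\Delta+\kappa\rho+\kappa^2+h^s\}
\]
for some $A_1$ that does not depend on $D$. Choose $D>A_1$. The last three terms then contribute $o(\kappa)$, so $\Delta\ge\kappa v(\log N)^{-A_1}/24$ for large $N$. Some $\theta$ has $\TV(Q_\theta,\bar Q_\theta)\ge\Delta$. Lemmas A.3 and 2.1 complete the proof.

\pf{Theorem 4.2} We may assume that $d=2$. For larger $d$, we make the other coordinates independent uniform variables, so that they serve only as randomization for the rule, and we use statistics that ignore them.

Fix $\kappa>0$, and take $1/h=\lceil N^{2/5}\rceil$ and $b=\kappa h$. Then $\rho=O(N^{-1/10})$ and $\|\log c_\theta\|_s\le C\kappa h^{1-s}$. If $s=1$, take $\kappa=M/C$. If $s<1$, every fixed $\kappa$ is admissible for large $N$. Under $c_\theta$, use the statistic equal to $|T_\theta(r)|/\sqrt v$ for regular interleavings, and to a number larger than all such values otherwise. Irregular interleavings make up a negligible fraction of each orbit, so for large $N$ the test rejects whenever $I^*\notin\mathcal I_0$.

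On $\{I^*\in\mathcal I_0\}$, Lemma A.4 gives $\max_j|\hat\theta_j(r)|=o_p(1)$ and $N^{-1}\sum_ia_i(r)=o_p(1)$. The function $\sum_j(\partial_1\psi)_j^2$ is bounded, has integral one and has Lipschitz constant $O(1/h)$. Since $\max_i|r^i-Z^i|=o_p(h)$, it follows that $N^{-1}\sum_ia_i(r)^2\to1$ in probability. By the central limit theorem for sampling without replacement, the critical value tends to $z_\alpha$ in probability on this event.

Given $(Z,I^*)$, the statistic $T_\theta(r)$ is a sum of independent terms of size $\tO(h)$. Put $\Psi(x)=P(|\mathcal N+x|>z_\alpha)$. By Lemma A.5 and the Berry--Esseen theorem, the rejection probability averaged over $\theta$ is
\begin{equation}
P(I^*\notin\mathcal I_0)+E\,1\{I^*\in\mathcal I_0\}\,\Psi\big(\kappa\{S_1(Z)-S_1(r)\}/\sqrt v\big)+o(1). \label{rej}
\end{equation}

Let $\sigma=\int\tanh^2(b\psi_j)=O(h^4)$, and let $\theta'$ be an independent copy of $\theta$. The chi-squared divergence of the mixture law of $Z$ from the uniform law is
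\[
E\Big(1+\sigma\sum_j\theta_j\theta_j'\Big)^N-1\le\exp(N^2\sigma^2h^{-2}/2)-1=O(N^{-2/5}).
\]
We may therefore evaluate (\ref{rej}) with $Z$ uniform. In that case $S_1(Z)$ is independent of $(\hat Z,I^*)$, and $S_1(Z)/\sqrt v$ converges in law to $\mathcal N/\sqrt{12}$. The function $\Psi$ is bounded and Lipschitz, and a normal law puts the least mass outside a symmetric interval when it is centered. So the lower limit of (\ref{rej}) is at least
\[
\inf_xP\big(|(1+\kappa^2/12)^{1/2}\mathcal N+x|>z_\alpha\big)=P\big(|\mathcal N|>z_\alpha(1+\kappa^2/12)^{-1/2}\big).
\]
For each $N$, some $\theta$ attains at least the average rejection probability. With Lemma A.3 this proves (i), and letting $\kappa\to\infty$ proves (ii).

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \textit{Annals of Statistics} 50.

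Baringhaus, L. and Gr\"ubel, R. (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.

Beare, B. K. and Seo, J. (2020). Randomization tests of copula symmetry. \textit{Econometric Theory} 36.

Bell, C. B. and Doksum, K. A. (1965). Some new distribution-free statistics. \textit{Annals of Mathematical Statistics} 36.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. \textit{Journal of the Royal Statistical Society B} 82.

Bickel, P. J. (1982). On adaptive estimation. \textit{Annals of Statistics} 10.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. \textit{Econometrica} 85.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \textit{Annals of Applied Probability} 28.

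Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. \textit{Annals of Statistics} 41.

Hoeffding, W. (1951). ``Optimum'' nonparametric tests. \textit{Proceedings of the Second Berkeley Symposium}.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \textit{Annals of Mathematical Statistics} 23.

Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation. \textit{Annals of Applied Statistics} 1.

Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. \textit{Bernoulli} 20.

Lyu, G. and Belalia, M. (2023). Testing the equality of the copulas of two multivariate populations with Bernstein polynomials. arXiv:2303.02510.

Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \textit{Journal of the ACM} 32.

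Ngounou Bakam, Y. I. and Pommeret, D. (2024). Smooth test for equality of copulas. \textit{Electronic Journal of Statistics} 18.

R\'emillard, B. and Scaillet, O. (2009). Testing for equality between two copulas. \textit{Journal of Multivariate Analysis} 100.

Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. \textit{Journal of the American Statistical Association} 85.

Rubin, D. B. (1988). Using the SIR algorithm to simulate posterior distributions. \textit{Bayesian Statistics} 3.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \textit{Annals of Statistics} 14.

Seo, J. (2018). Randomization tests for equality in dependence structure. arXiv:1811.02105.

Stein, C. (1956). Efficient nonparametric testing and estimation. \textit{Proceedings of the Third Berkeley Symposium}.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \textit{Annals of Statistics} 10.
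}

\end{document}
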